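\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Par}{\operatorname{Par}}
\newcommand{\ud}{\overline{\mathbf d}}
\newcommand{\ld}{\underline{\mathbf d}}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fL}{\mathfrak L}
\newcommand{\cM}{\mathcal M}

\title{Sharp Worst Case Sampling Rates for Input to State\\
Stabilization of Control Affine Systems}
\author{Claude}
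\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a globally asymptotically controllable control affine
system must be sampled, in the worst case, to keep a fixed input to state
stability estimate when its actuator errors are amplified by a large factor
$\lambda$. If the drift is locally Lipschitz and the input vector fields have
H\"older smoothness $s\ge1$, then a state feedback depending on $\lambda$
achieves this with sampling periods of order $\lambda^{-1-1/s}$, on bounded
sets of initial states and errors. For each $s$, an example with four states
and two inputs shows that no zero order hold controller can improve this
exponent. Periods of order $\lambda^{-1}$ suffice for a single input and for
real analytic input fields, but not for all $C^\infty$ input fields.
\end{abstract}

\section{Introduction}\label{intro}

Input to state stability (ISS), which goes back to \cite{S89}, is the standard
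way to express that a stabilizing feedback is insensitive to errors in its
actuators. We study it for systems
\begin{equation}\label{sys}
\dot x=f(x)+G(x)w,\qquad x\in\R^n,\quad w\in\R^m,
\end{equation}
where $f$ and the columns $g_1,\dots,g_m$ of $G$ are always assumed locally
Lipschitz, and $f(0)=0$. Malisoff, Rifford, and Sontag \cite{MRS} proved that
if \eqref{sys} is globally asymptotically controllable (GAC), then a
discontinuous feedback, implemented by sample and hold, makes it ISS with
respect to actuator errors. The feedback also tolerates observation errors
that are a small multiple of the sampling period. Their theorem builds on
\cite{CLSS,R00,R02,S99}, and was carried over to manifolds in \cite{MKS}.
Their construction can make the ISS gain as small as one likes, at the price of
faster sampling. This paper determines that price.

We amplify the actuator error $u$ by a factor $\lambda\ge1$ and let the
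feedback depend on $\lambda$. With observation error $e$, the closed loop
system is
\begin{equation}\label{loop}
\dot x=f(x)+G(x)K_\lambda(x+e)+\lambda G(x)u .
\end{equation}
We call $p$ a \emph{sampling exponent} for \eqref{sys} if one ISS estimate can
be made to hold for all $\lambda$, using sampling periods up to
$c\lambda^{-p}$. Here $c$ may depend on the bounds for the initial state and
for $u$ (see \S\ref{defs} for the definition). For the scalar integrator
$\dot x=w$, the errors $u\equiv\pm1$ produce states $2\lambda h$ apart after
one sampling interval of length $h$, so its sampling exponents are at least
$1$. On the other hand, multiplying the sign term of the feedback in \cite{MRS}
by $\lambda$ and following the constants in the proof gives $p=2$.

Our first theorem, with $s=1$, shows that the exponent $2$ cannot be improved
under the hypotheses of \cite{MRS}. For real $s\ge1$, we write $\Lip(s)$ for
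the local H\"older class of order $s$. Thus $\Lip(1)$ means locally Lipschitz,
and $C^k\subset\Lip(k)$.

\begin{theorem}\label{lower}
For each $s\ge1$ there is a system \eqref{sys} with $n=4$, $m=2$, $f$ smooth,
and $G\in\Lip(s)$, such that $\dot x=f(x)$ is globally asymptotically stable
and the following holds. For every $N\ge100$ there is a state $x_o$ with
$|x_o|\le10^4N^{-1/s}$ such that, against any controller that holds each of its
values for a time at least
\[
2\cdot10^6\,N^{-1-1/s},
\]
some actuator error bounded by $N$ drives the trajectory from $x_o$ to
infinity. In particular, no $p<1+1/s$ is a sampling exponent for this system.
\end{theorem}

The controller in Theorem~\ref{lower} may know $N$, observe the state exactly
and continuously, remember the whole past, and use arbitrarily large values.
The bound is nevertheless attained, up to a constant, by memoryless feedbacks
of size $O(\lambda)$ on bounded sets:

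\begin{theorem}\label{upper}
If \eqref{sys} is GAC and $G\in\Lip(s)$ for some $s\ge1$, then $1+1/s$ is a
sampling exponent for \eqref{sys}.
\end{theorem}

No smoothness of $f$ beyond local Lipschitz continuity is needed. We also show
that $1$ is a sampling exponent for every GAC system that has a single input or
a real analytic $G$, but not for every GAC system with $G\in C^\infty$. These
improvements on $p=2$ require a new feedback, since the feedback of \cite{MRS}
can fail for all $p<2$ even on a polynomial system.

Sufficient conditions for ISS under sampling are given in \cite{NL}, and
explicit allowable sampling periods for a given controller in \cite{NTC}. In
sliding mode control, the relation between sampling period and accuracy has
been studied since \cite{L93}, and there are lower bounds valid for all causal
controllers of particular linear plants (see \cite{ZAFH}). Sampled feedbacks
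that use Lie brackets are constructed in \cite{FMR}, for driftless systems
without disturbances. We know of no earlier result that identifies the worst
case rate for GAC systems, or that relates it to the smoothness of $G$.

Our proofs use several known ideas. The difficulty is that fast inputs produce
a drift along Lie brackets \cite{KJ}. We keep track of this drift by lifting to
a free nilpotent group, in the manner of \cite{RS}, and by truncating a
Chen--Fliess series \cite{F81}. The truncation estimates for H\"older fields
are of a kind familiar from rough path theory, as is the use of rapidly
oscillating fields to prove sharpness (see \cite{D08,FV}). Defining a feedback
through a minimizing auxiliary point, and patching it over annuli, comes from
\cite{CLSS}. We treat observation errors as in \cite{S99,MRS}.

In \S\ref{defs} we give the definitions and the lemmas we need. The two
theorems are proved in \S\ref{proofs}. In \S\ref{nhi} we compare our feedback
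with that of \cite{MRS} on a damped nonholonomic integrator. Analytic and
single input systems are treated in \S\ref{analytic}.

\section{Definitions and Main Lemmas}\label{defs}

We use the comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ in their
usual sense. Let $\cM_N$ be the set of measurable $u:[0,\infty)\to\R^m$ with
$|u(t)|\le N$ a.e. An observation error is any function
$e:[0,\infty)\to\R^n$, and $\sup(e):=\sup_t|e(t)|$. For $s\ge1$ and
$k=\lceil s\rceil$, the class $\Lip(s)$ consists of the $C^{k-1}$ maps whose
derivatives of order $k-1$ are locally H\"older with exponent
$s-k+1\in(0,1]$.

The system \eqref{sys} is \emph{GAC} if there are $\beta\in\mathcal{KL}$ and a
nondecreasing function $\alpha$ such that each $x_o$ admits a control bounded
by $\alpha(|x_o|)$ whose trajectory from $x_o$ satisfies
$|x(t)|\le\beta(|x_o|,t)$ for all $t\ge0$. A \emph{feedback} is a locally
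bounded map $\R^n\to\R^m$ that vanishes at $0$. A \emph{partition} $\pi$ is a
sequence $0=t_0<t_1<\cdots$ tending to infinity. We set
\[
\ud(\pi)=\sup_i(t_{i+1}-t_i),\qquad \ld(\pi)=\inf_i(t_{i+1}-t_i),\qquad
\Par(\delta)=\{\pi:\ud(\pi)<\delta\}.
\]
The \emph{sampling solution} $x_\pi$ of \eqref{loop} is the continuous function
obtained from $x(0)=x_o$ by successively solving
\[
\dot x=f(x)+G(x)\bigl[K_\lambda(x(t_i)+e(t_i))+\lambda u(t)\bigr],\qquad
t_i\le t\le t_{i+1}.
\]

\begin{definition}\label{expdef}
A number $p>0$ is a \emph{sampling exponent} for \eqref{sys} if there are
$\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$, and feedbacks
$K_\lambda$, $\lambda\ge1$, with the following property. Whenever $0<\eps<M$
and $N>0$, there are $c,\kappa>0$ such that, for all $\lambda\ge1$,
$\pi\in\Par(c\lambda^{-p})$, $|x_o|\le M$, $u\in\cM_N$, and $e$ with
$\sup(e)\le\kappa\,\ld(\pi)$, the sampling solution of \eqref{loop} exists on
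$[0,\infty)$ and satisfies
\begin{equation}\label{iss}
|x_\pi(t)|\le\max\{\beta(M,t)+\gamma(N),\eps\}\qquad\forall t\ge0 .
\end{equation}
\end{definition}

For fixed $\lambda$, this is the property called ISS for sampling solutions in
\cite{MRS}. We require in addition that $\beta$, $\gamma$, $c$, and $\kappa$ be
independent of $\lambda$. Our lower bound applies to the following much larger
class of controllers.

\begin{definition}\label{holddef}
A \emph{controller with holding time $T>0$} is any rule that, starting at
$t_0=0$, chooses a value $v^i\in\R^m$ at time $t_i$ and holds it until a time
$t_{i+1}\in[t_i+T,\infty]$. Both the values and the decisions to update may
depend on the past of the trajectory. Under an actuator error $u$, the input to
\eqref{sys} on $[t_i,t_{i+1})$ is $w=v^i+u(t)$.
\end{definition}

The next statement combines the two lemmas of \cite[\S2]{MRS}, which rest on
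\cite{R00,R02}. In it, $V$ is a semiconcave control Lyapunov function and
$\zeta$ is a selection of its limiting subdifferential.

\begin{lemma}\label{clf}
If \eqref{sys} is GAC, then there are a continuous, positive definite, proper
function $V$ that is locally Lipschitz on $\R^n\setminus\{0\}$, a feedback
$K_o$, and a map $\zeta:\R^n\setminus\{0\}\to\R^n$ such that
\begin{equation}\label{decay}
\langle\zeta(x),f(x)+G(x)K_o(x)\rangle\le-V(x)\qquad\forall x\ne0 .
\end{equation}
Moreover, for each compact $Q\subset\R^n\setminus\{0\}$, the map $\zeta$ is
bounded on $Q$, and there are $\sigma,\mu>0$ such that
\begin{equation}\label{semi}
V(y)\le V(x)+\langle\zeta(x),y-x\rangle+\sigma|y-x|^2
\qquad\text{if } x\in Q \text{ and } |y-x|<\mu .
\end{equation}
\end{lemma}

We will apply this lemma both to \eqref{sys} and to the system that generates
the iterated integrals of the input, which we now recall (see
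\cite[Chapter 7]{FV}). Let $\fL=\fL_1\oplus\fL_2\oplus\cdots$ be the free Lie
algebra on letters $\omega_1,\dots,\omega_m$, graded by degree. For $a>0$, let
$\Delta_a$ be the automorphism that multiplies $\fL_l$ by $a^l$. Fix $k\ge1$,
and regard $\fn=\fL_1\oplus\dots\oplus\fL_k$ as a Euclidean space. For
$\xi\in\fn$, define $X_j(\xi)\in\fn$ by
\begin{equation}\label{Xdef}
\sum_{l=0}^{k-1}\frac{(-\ad\xi)^l}{(l+1)!}\,X_j(\xi)=\omega_j
\qquad\text{modulo terms of degree greater than }k .
\end{equation}
The operator on the left is unipotent modulo such terms, so $X_j$ is a well
defined polynomial vector field. With $X=(X_1,\dots,X_m)$, the \emph{free
nilpotent system of step $k$} is
\begin{equation}\label{nil}
\dot\xi=X(\xi)w .
\end{equation}
This is the left invariant equation
$\frac{d}{dt}\exp\xi=(\exp\xi)\sum_jw_j\omega_j$, truncated at degree $k$. For
a word $I=i_1\cdots i_l$ of length $|I|=l\le k$, let $S_I(\xi)$ be the
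coefficient of $\omega_{i_1}\cdots\omega_{i_l}$ in $\exp\xi$. The $S_I$ are
polynomials, and along \eqref{nil},
\begin{equation}\label{sig}
S_\emptyset=1,\qquad \frac{d}{dt}S_{Ij}=S_Iw_j\quad\text{for }|I|<k .
\end{equation}

\begin{lemma}\label{inv}
For each $k$ and $m$ there are a nonempty compact set $B\subset\fn$, a map
$\Theta:B\to\R^m$ with $|\Theta|\le2$, and $\tau,\eta>0$ with the following
property. If $T\le\tau$, $u\in\cM_1$, and $\xi:[0,T]\to\fn$ is absolutely
continuous with $\xi(0)=\xi_o\in B$ and
\[
\bigl|\dot\xi-X(\xi)[\Theta(\xi_o)+u]\bigr|\le\eta\quad\text{a.e.},
\]
then $\xi(t)\in B$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
By the Chow--Rashevskii theorem, the least time $\mathcal T(\xi)$ needed to
steer \eqref{nil} from $\xi$ to $0$ with $|w|\le1$ is finite, continuous, and
positive definite. It is proper because
$\mathcal T(\Delta_a\xi)=a\mathcal T(\xi)$, and it is attained (see
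\cite[Chapter 7]{FV}). Follow an optimal trajectory and then rest at $0$. With
$\mathcal T_o=\mathcal T(\xi(0))$, this gives
\[
\mathcal T(\xi(t))=\max\{\mathcal T_o-t,0\}\le
\mathcal T_o\exp\bigl(-t/(1+\mathcal T_o)\bigr).
\]
Hence \eqref{nil} is GAC. Let $V$, $K_o$, and $\zeta$ be given by
Lemma~\ref{clf} for \eqref{nil}, and set $B=\{V\le2\}$ and
$Q=\{1\le V\le2\}$. By \eqref{decay}, the vector
$q(\xi)=X(\xi)^T\zeta(\xi)$ satisfies $|q|\,|K_o|\ge1$ on $Q$, so
$|q|\ge q_o$ on $Q$ for some $q_o>0$. Put $\Theta=-2q/|q|$ on $Q$ and
$\Theta=0$ on $B\setminus Q$.

If $\eta\le1$ and $\tau$ is small, all paths in the statement satisfy
$|\xi(t)-\xi_o|\le Ct$ with one constant $C$. When $V(\xi_o)<1$, uniform
continuity then gives $V(\xi(t))\le2$ for small $\tau$. When $\xi_o\in Q$,
\[
\langle\zeta(\xi_o),X(\xi_o)[\Theta(\xi_o)+u]\rangle
\le-2|q(\xi_o)|+|q(\xi_o)|\le-q_o ,
\]
so \eqref{semi} gives $V(\xi(t))-V(\xi_o)\le t(-q_o+C\eta+C\tau)$, after
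enlarging $C$. This is nonpositive for small $\eta$ and $\tau$.
\end{proof}

When the iterated integrals of an input are small, they nearly determine the
displacement it has caused, so this displacement can be subtracted from the
state. The next definition records how accurately that can be done at a length
scale $a$.

\begin{definition}\label{liftdef}
Let $\rho:(0,1]\to[0,\infty)$. We say that $G$ \emph{has lifts with defect
$\rho$} if for each closed ball $D\subset\R^n$ there is a step $k$ for which
the following holds. For each closed ball $D'\subset\fn$ there are $C>0$,
$a_o\in(0,1]$, and, for $0<a\le a_o$, Lipschitz maps
\[
\Psi_a:D'\times D\to\R^n,\qquad
E_a:D'\times D\to\operatorname{Hom}(\R^m,\fn)
\]
such that:
\begin{itemize}
\item[(L1)] $|E_a|\le Ca$, $|\Psi_a(\xi,x)-x|\le Ca$, and each
$\Psi_a(\xi,\cdot)$ is $2$-Lipschitz.
\item[(L2)] If $b$ and $w$ are bounded and measurable, and $(\xi,x)$ is a
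solution in $D'\times D$ of
\[
\dot x=b(t)+G(x)w(t),\qquad a\dot\xi=[X(\xi)+E_a(\xi,x)]w(t),
\]
then $y=\Psi_a(\xi,x)$ satisfies $|\dot y-b|\le Ca|b|+C\rho(a)|w|$ a.e.
\end{itemize}
\end{definition}

\begin{lemma}\label{holder}
If $G\in\Lip(s)$ with $s\ge1$, then $G$ has lifts with defect $\rho(a)=a^s$.
\end{lemma}

\begin{proof}
Take $k=\lceil s\rceil$ and $E_a=0$. After multiplying by a smooth cutoff equal
to $1$ on $D$, we may assume that $G$ has compact support. Let $\tilde G$, with
columns $\tilde g_j$, be the convolution of $G$ with $a^{-n}\phi(\cdot/a)$.
Here $\phi$ is smooth and compactly supported, has integral $1$, and has
vanishing moments of orders $1,\dots,k-1$. For $0<a\le1$,
\begin{equation}\label{moll}
|\tilde G-G|\le Ca^s,\qquad
|\partial^l\tilde G|\le C_l\max\{1,a^{s-l}\},
\end{equation}
where $\partial^l$ is any derivative of order $l$. The first bound is Taylor's
formula. The second is clear for $l<k$. For $l\ge k$, put $k-1$ derivatives on
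$G$ and the rest on the kernel, which then has integral zero, and use H\"older
continuity.

Define $F_\emptyset(x)=x$ and $F_{Ij}=-(\partial_xF_I)\,\tilde g_j$, and set
\begin{equation}\label{psi}
\Psi_a(\xi,x)=\sum_{|I|\le k}a^{|I|}S_I(\xi)F_I(x).
\end{equation}
If $|I|=l\ge1$, each entry of $F_I$ is a sum of products of derivatives of
entries of $\tilde G$ whose orders add up to $l-1$. We have
$\prod_i\max\{1,a^{s-l_i}\}\le\max\{1,a^{s-\sum_il_i}\}$ for $l_i\ge0$, so
\eqref{moll} gives
\begin{equation}\label{Fbounds}
|F_I|\le C\max\{1,a^{s-l+1}\},\qquad
|\partial_xF_I|\le C\max\{1,a^{s-l}\}\qquad(1\le l\le k+1).
\end{equation}
Since $s\ge1$, it follows that $\Psi_a-x$ and $\partial_x\Psi_a-\mathrm{Id}$
are $O(a)$ on $D'\times D$. This proves (L1) for small $a_o$.

For (L2), write $\dot x=\tilde b+\tilde G(x)w$, where
$\tilde b=b+(G-\tilde G)(x)w$. By \eqref{sig} and the definition of $F_{Ij}$,
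\[
\frac{d}{dt}\bigl(a^{|I|+1}S_{Ij}\bigr)=a^{|I|}S_Iw_j,\qquad
\frac{d}{dt}F_I=(\partial_xF_I)\tilde b-\sum_jF_{Ij}w_j .
\]
The derivative of \eqref{psi} therefore telescopes to
\[
\dot y=(\partial_x\Psi_a)\tilde b-a^k\sum_{|I|=k}\sum_jS_IF_{Ij}w_j .
\]
Since $k\ge s$, \eqref{Fbounds} bounds the last term by
$Ca^ka^{s-k}|w|=Ca^s|w|$. Together with \eqref{moll}, this proves (L2).
\end{proof}

Our last lemma is the basis of the lower bound. It says that an error which can
shift the phase of an oscillating input coefficient defeats every constant
control, however large.

\begin{lemma}\label{phase}
Let $\ell,\nu>0$ and $y_o,v_1,v_2\in\R$. There are piecewise constant functions
$d_1,d_2$ on $[0,\infty)$, with $|d_1|\le3\nu$ and $|d_2|\le\nu$, such that the
solution of $\dot y=v_1+d_1$, $y(0)=y_o$, satisfies
\[
\int_0^t\sin(y/\ell)\,(v_2+d_2)\ \ge\ \frac{\nu t}{10}
\qquad\forall t\ge\frac{20\ell}{\nu}.
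\]
\end{lemma}

\begin{proof}
Let $P=\sin(y/\ell)$ if $v_2\ge0$, and $P=-\sin(y/\ell)$ otherwise. Once $d_1$
is chosen, we take $d_2=\nu\sgn\sin(y/\ell)$. The integrand is then
$|v_2|P+\nu|P|$, so it suffices to arrange that
\begin{equation}\label{two}
\int_0^tP\ge0\quad\text{and}\quad\int_0^t|P|\ge\frac t{10}
\qquad\forall t\ge\frac{20\ell}{\nu}.
\end{equation}

Suppose that $|v_1|\le2\nu$. Take $d_1=\nu-v_1$ until $P$ first equals $1$, and
$d_1=-v_1$ afterwards. The first stage lasts less than $7\ell/\nu\le0.35\,t$,
and $P\equiv1$ in the second. Hence $\int_0^tP\ge0.3\,t$, which gives
\eqref{two}.

Suppose that $|v_1|>2\nu$. Let $y$ move in the direction of $v_1$ with speed
$|v_1|-\nu\sgn P$, so that $|d_1|\le\nu$. The speed lies between $|v_1|/2$ and
$3|v_1|/2$. Thus $y/\ell$ sweeps an interval of length
$L\ge|v_1|t/(2\ell)\ge20$ during $[0,t]$. The mean of $|\sin|$ over any such
interval is at least $1/2$, so
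\[
\int_0^t|P|\ \ge\ \frac{2\ell}{3|v_1|}\cdot\frac L2\ \ge\ \frac t6 .
\]
Since $y$ is monotone, $|\int_0^tP|\dot y|\,|\le2\ell$. Therefore
\[
|v_1|\int_0^tP=\int_0^tP|\dot y|+\nu\int_0^t|P|\ \ge\ -2\ell+\frac{\nu t}6\ >\ 0,
\]
and \eqref{two} holds again.
\end{proof}

\section{Proofs of Theorems}\label{proofs}

We begin with Theorem~\ref{upper}. By Lemma~\ref{holder}, it is contained in
the following statement, whose second case will be used in \S\ref{analytic}.

\begin{proposition}\label{main}
Let \eqref{sys} be GAC. If $G$ has lifts with defect $a^s$, where $s\ge1$, then
$p=1+1/s$ is a sampling exponent. If $G$ has lifts with defect $0$, then $p=1$
is a sampling exponent.
\end{proposition}

\begin{proof}
Let $V$, $K_o$, and $\zeta$ be given by Lemma~\ref{clf} for \eqref{sys}, and
choose $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ with
$\underline\alpha(|x|)\le V(x)\le\overline\alpha(|x|)$. For $r>0$, let
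\[
Q_r=\{r/4\le V\le2r\},\qquad Q_r'=\{r/8\le V\le4r\}.
\]

\emph{Step 1: one annulus.} We claim that for each $r>0$ there are constants
$c_r,L_r>0$ such that, for every $\lambda\ge1$, there are maps
$W^r:\{V\le4r\}\to[0,\infty)$ and $K^r:Q_r\to\R^m$ with these properties:
\begin{itemize}
\item[(a)] $|W^r-V|\le r/16$, and $W^r$ is $L_r$-Lipschitz on $Q_r'$.
\item[(b)] $|K^r|\le\sup\{|K_o(y)|:V(y)\le4r\}+2r\lambda$.
\item[(c)] If $z\in Q_r$, $u\in\cM_r$, and $0\le t\le c_r\lambda^{-p}$, then
the solution of $\dot x=f(x)+G(x)[K^r(z)+\lambda u]$, $x(0)=z$, satisfies
\[
x(t)\in Q_r',\qquad W^r(x(t))\le W^r(z)-rt/16 .
\]
\end{itemize}

Choose a closed ball $D$ containing $\{V\le8r\}$ in its interior, and let $k$
be the corresponding step in Definition~\ref{liftdef}. Take $B$, $\Theta$,
$\tau$, and $\eta$ from Lemma~\ref{inv}, and choose a closed ball $D'$
containing $B$ in its interior. We use the lift at the scale
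\[
a=a_1\lambda^{1-p},
\]
where $a_1\in(0,a_o]$ is a small number independent of $\lambda$. In both cases
of the proposition,
\begin{equation}\label{scale}
a\le a_1\qquad\text{and}\qquad\lambda\rho(a)\le a_1 .
\end{equation}
In this step, $C$ denotes constants that may depend on $r$, but not on
$\lambda$, $a_1$, $z$, or $u$. We will reduce $a_1$ finitely many times.

Define
\begin{equation}\label{W}
W^r(x)=\min_{\xi\in B}V(\Psi_a(\xi,x)).
\end{equation}
By (L1), we have $|V(\Psi_a(\xi,x))-V(x)|\le r/16$ on $B\times D$ when $a_1$ is
small. Then $\Psi_a$ maps $B\times Q_r'$ into the compact set
$\{r/16\le V\le8r\}$, on which $V$ is Lipschitz. Since $\Psi_a(\xi,\cdot)$ is
$2$-Lipschitz, (a) follows. For each $z\in Q_r$, select a minimizer $\xi_o$ in
\eqref{W} at $x=z$, put $y_o=\Psi_a(\xi_o,z)\in Q_r'$, and define
\begin{equation}\label{K}
K^r(z)=K_o(y_o)+r\lambda\,\Theta(\xi_o).
\end{equation}
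This satisfies (b).

To prove (c), set $c_r=\tau a_1/r$, so that the times in question are
$0\le t\le\tau a/(r\lambda)$. The equation for $x$ has the form in (L2), with
\[
b(t)=f(x(t))+G(x(t))K_o(y_o),\qquad
w(t)=r\lambda\,[\Theta(\xi_o)+u(t)/r].
\]
While $x\in D$, we have $|b|\le C$, $|w|\le3r\lambda$, and
$|x(t)-z|\le C\lambda t\le Ca_1$. Hence, for small $a_1$, the solution exists
and stays in $Q_r'$ on the whole interval. Next solve
\[
a\dot\xi=[X(\xi)+E_a(\xi,x(t))]w(t),\qquad\xi(0)=\xi_o .
\]
In the time variable $r\lambda t/a\in[0,\tau]$, the velocity of $\xi$ differs
from $X(\xi)[\Theta(\xi_o)+u/r]$ by at most $3|E_a|\le Ca_1$, which we may
assume is at most $\eta$. By Lemma~\ref{inv}, $\xi$ cannot leave $B$, so it too
exists on the whole interval.

Let $y(t)=\Psi_a(\xi(t),x(t))$ and $v_o=f(y_o)+G(y_o)K_o(y_o)$. Since
$|x(t)-y_o|\le Ca_1$, we have $|b(t)-v_o|\le Ca_1$. By (L2) and \eqref{scale},
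\[
|\dot y-v_o|\le Ca_1+Ca+C\lambda\rho(a)\le Ca_1 .
\]
In particular, $|y(t)-y_o|\le Ct$, with no factor $\lambda$. Also $t\le Ca_1$.
For small $a_1$, we may therefore apply \eqref{semi} on $Q_r'$, and
\eqref{decay} gives
\[
V(y(t))\le V(y_o)-tV(y_o)+Ca_1t+Ct^2\le V(y_o)-rt/8+Ca_1t .
\]
Finally, $W^r(z)=V(y_o)$, and $W^r(x(t))\le V(y(t))$ because $\xi(t)\in B$.
Thus (c) holds once $Ca_1\le r/16$.

\emph{Step 2: the feedback.} For $j\in\mathbb Z$, let $r_j=2^j$,
$W_j=W^{r_j}$, and
\[
\Omega_j=\{x:V(x)\le2r_j,\ W_j(x)\le r_j\}.
\]
By (a),
\begin{equation}\label{nest}
\{V\le\tfrac{15}{16}r_j\}\subset\Omega_j\subset\{V\le\tfrac{17}{16}r_j\}.
\end{equation}
The sets $\Omega_j$ are thus nested, the differences
$\Omega_j\setminus\Omega_{j-1}$ partition $\R^n\setminus\{0\}$, and
$\Omega_j\setminus\Omega_{j-1}\subset Q_{r_j}$. Define
\[
K_\lambda=K^{r_j}\ \text{ on }\Omega_j\setminus\Omega_{j-1},\qquad
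K_\lambda(0)=0 .
\]
By (b), $K_\lambda/\lambda$ is bounded on each bounded set, uniformly in
$\lambda$.

\emph{Step 3: the ISS estimate.} Fix $M,N>0$. Choose $j_o$ with
$N\le r_{j_o}<2N$, and let $J$ be the least integer such that $J\ge j_o$ and
$r_J\ge2\overline\alpha(2M)$. Choose $\kappa\in(0,1]$ and $c\in(0,M]$ with
\begin{equation}\label{kappa}
3\kappa L_{r_j}\le r_j/32,\qquad c\le c_{r_j}\qquad(j_o\le j\le J).
\end{equation}
We will reduce $c$ once more, independently of $\lambda$. Let $\pi$, $x_o$,
$u$, and $e$ be as in Definition~\ref{expdef}, and write
\[
h_i=t_{i+1}-t_i,\qquad z_i=x_\pi(t_i)+e(t_i).
\]
Since $\sup(e)\le c\le M$, we have $V(z_0)\le r_J/2$, so $z_0\in\Omega_J$.

Suppose that $z_i\in\Omega_J$. Let $\tilde x$ be the trajectory on
$[t_i,t_{i+1}]$ that starts at $z_i$ and has the same input as $x_\pi$. On a
fixed ball containing $\{V\le2r_J\}$ in its interior, the right-hand side of
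their common equation is bounded by $C\lambda$ and is $C\lambda$-Lipschitz.
Here $C$ depends on $M$ and $N$, but not on $\lambda$. Also $\lambda h_i\le c$.
For small $c$, both trajectories therefore exist and stay within $Cc$ of $z_i$,
and Gronwall's inequality gives $|x_\pi-\tilde x|\le2|e(t_i)|$. Consequently,
\begin{equation}\label{obs}
|z_{i+1}-\tilde x(t_{i+1})|\le3\sup(e)\le3\kappa h_i .
\end{equation}
By the uniform continuity of $V$ on that ball, we can also choose $c$ so that
\begin{equation}\label{osc}
|V(z_{i+1})-V(z_i)|\le\frac{r_{j_o}}{16},\qquad
|V(x_\pi(t))-V(z_i)|\le\frac{r_{j_o}}{16}\quad(t_i\le t\le t_{i+1}).
\end{equation}

If $z_i\in\Omega_{j_o-1}$, then \eqref{nest} and \eqref{osc} give
$z_{i+1}\in\Omega_{j_o}$. Otherwise,
$z_i\in\Omega_j\setminus\Omega_{j-1}$ for some $j\in[j_o,J]$. In this case,
$z_{i+1}\in Q_{r_j}$ by \eqref{nest} and \eqref{osc}, and $u\in\cM_{r_j}$. Hence
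(a), (c), \eqref{kappa}, and \eqref{obs} give
\begin{equation}\label{drop}
W_j(z_{i+1})\le W_j(z_i)-\frac{r_jh_i}{16}+3\kappa L_{r_j}h_i
\le W_j(z_i)-\frac{r_jh_i}{32},
\end{equation}
so $z_{i+1}\in\Omega_j$. By induction, $x_\pi$ exists for all time, and for each
$j\in[j_o,J]$, the sequence $(z_i)$ never leaves $\Omega_j$ after entering it.

Let $j>j_o$. The indices $i$ with $z_i\in\Omega_j\setminus\Omega_{j-1}$ are
consecutive. Since $0\le W_j\le r_j$ on $\Omega_j$, \eqref{drop} shows that the
corresponding $h_i$ add up to at most $32$. For such an $i$ and
$t\in[t_i,t_{i+1}]$, it follows that $t\le32(J-j+1)$. Moreover, $J>j_o$ in this
case, so $r_J<4\overline\alpha(2M)$. Therefore
\[
V(x_\pi(t))\le2r_j\le4r_J\,2^{-t/32}\le16\,\overline\alpha(2M)\,2^{-t/32}.
\]
For all other indices, $z_i\in\Omega_{j_o}$, and
$V(x_\pi(t))\le2r_{j_o}<4N$ on $[t_i,t_{i+1}]$. This proves \eqref{iss}, for
every $\eps$, with
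\[
\beta(M,t)=\underline\alpha^{-1}\bigl(16\,\overline\alpha(2M)\,2^{-t/32}\bigr),
\qquad\gamma(N)=\underline\alpha^{-1}(4N).\qedhere
\]
\end{proof}

\begin{remark}
The controller does not integrate or store $\xi$. It recomputes a minimizer in
\eqref{W} from each observation, and the path $\xi(t)$ serves only as a
competitor in that minimum at later times.
\end{remark}

We now construct the example.

\begin{proof}[Proof of Theorem~\ref{lower}]
Choose smooth functions $\chi,\varphi:\R\to[0,1]$ such that $\chi=0$ on
$(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$, while $\varphi$ has compact
support in $(1/50,2)$ and equals $1$ on $[1/25,1]$. For $j\ge0$, let
$\ell_j=100^{-j}$ and $A_j=\ell_j^{\,s}$. Define
\begin{equation}\label{Phi}
\Phi(x_1,x_3)=\sum_{j\ge0}A_j\,\varphi(x_3/\ell_j)\sin(x_1/\ell_j),
\end{equation}
and consider the system
\begin{equation}\label{ex}
\begin{aligned}
\dot x_1&=-\tanh x_1+w_1,\\
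\dot x_2&=-\tanh x_2+\Phi(x_1,x_3)\,w_2,\\
\dot x_3&=-(1-\chi(x_4))\tanh x_3,\\
\dot x_4&=-\tanh x_4+8\chi(x_2).
\end{aligned}
\end{equation}
The variable $x_3$ selects a wavelength in \eqref{Phi}. The actuator error will
use that wavelength to raise $x_2$. This raises $x_4$, which in turn freezes
$x_3$.

We first check the hypotheses. The derivatives of order $l$ of the $j$th term in
\eqref{Phi} are bounded by $C_l\ell_j^{\,s-l}$. With $k=\lceil s\rceil$, the
series therefore converges in $C^{k-1}$. Between two points at distance $d$,
the derivatives of order $k-1$ of the $j$th term change by at most
\[
C\min\{\ell_j^{\,s-k+1},\ \ell_j^{\,s-k}d\}\le Cd^{\,s-k+1}.
\]
The terms have disjoint supports, so at most two of them contribute to the
change. Hence $\Phi\in\Lip(s)$. When $w\equiv0$, the linearization of
\eqref{ex} at the origin is $\dot x=-x$. Also, along every solution, $x_1$ and
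$x_2$ tend to $0$. Then $\chi(x_2)$ eventually vanishes, so $x_4\to0$, and in
the same way $x_3\to0$. Thus the drift is globally asymptotically stable, and
in particular \eqref{ex} is GAC.

We next prove the following claim, using only that $0<A_j\le1$.
\begin{itemize}
\item[$(*)$] If $NA_j\ge100$, then against every controller with holding time
$200\ell_j/N$, some $u\in\cM_N$ makes the trajectory from $(0,0,\ell_j,0)$
satisfy $x_4(t)\ge3t-8$ for all $t\ge0$.
\end{itemize}
Write $\ell=\ell_j$, $A=A_j$, $\nu=N/5$, and $t_*=20\ell/\nu$. Then
$A\nu\ge20$, $\nu\ge20$, and $t_*\le1$, and the holding time is $2t_*$. We
first run the controller on the auxiliary system obtained from \eqref{ex} by
replacing $\Phi(x_1,x_3)$ with $A\sin(x_1/\ell)$. At each update time $t_i$,
apply Lemma~\ref{phase} with $y_o=x_1(t_i)$ and $(v_1,v_2)=v^i$. Until the next
update, use the error
\[
u_1(t)=d_1(t-t_i)+\tanh y(t-t_i),\qquad u_2(t)=d_2(t-t_i).
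\]
This does not require knowing $t_{i+1}$ in advance. It gives $x_1(t)=y(t-t_i)$
and $|u|\le4\nu+1\le N$. By the lemma,
\[
x_2(t)-x_2(t_i)\ge\Bigl(\frac{A\nu}{10}-1\Bigr)(t-t_i)\ge t-t_i
\qquad\text{for }t_i+t_*\le t\le t_{i+1}.
\]
By induction on $i$, we obtain $x_2(t)\ge t$ at all times outside the set
$\mathcal E=\bigcup_i[t_i,t_i+t_*)$.

We have no bound for $x_2$ on $\mathcal E$, but we will not need one. The sets
$\mathcal E$ and $\mathcal E+t_*$ are disjoint. For $t\ge1$, the measure of
$\mathcal E\cap[1,t]$ is therefore at most $(t-1+t_*)/2\le t/2$. Hence
$\chi(x_2)=1$ on a subset of $[1,t]$ of measure at least $(t-2)/2$. Since
$\chi\ge0$,
\[
x_4(t)\ge-t+8\cdot\frac{t-2}2=3t-8 .
\]
This also holds for $t\le1$, because $x_4(t)\ge-t$. In particular, $x_4\ge1$
after time $3$, so $x_3$ is constant from then on. Before that, $x_3$ is
positive and $-x_3\le\dot x_3\le0$. Thus, for all $t\ge0$,
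\[
\ell/25\le\ell\exp(-3)\le x_3(t)\le\ell .
\]
In this range, $\Phi(x_1,x_3)=A\sin(x_1/\ell)$. The trajectory we have
constructed is therefore also the closed loop trajectory of \eqref{ex}, and
$(*)$ is proved.

Given $N\ge100$, apply $(*)$ with the largest $j$ for which
$N\ell_j^{\,s}\ge100$. Then $N(\ell_j/100)^s<100$, so
\[
\ell_j\le10^4N^{-1/s},\qquad 200\ell_j/N\le2\cdot10^6N^{-1-1/s}.
\]
This proves the main assertion. Finally, suppose that $p<1+1/s$ were a sampling
exponent. In Definition~\ref{expdef}, take $M=N=1$, $e\equiv0$, and the uniform
partition with step $c\lambda^{-p}/2$. For large $\lambda$, this step exceeds
$2\cdot10^6\lambda^{-1-1/s}$, and $10^4\lambda^{-1/s}\le1$. The main assertion,
with error bound $\lambda$, then gives an unbounded sampling solution, contrary
to \eqref{iss}.
\end{proof}

\begin{remark}
Theorem~\ref{lower} also applies to a single feedback. The definition of ISS for
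sampling solutions in \cite{MRS} involves a bound $\delta(\eps,M,N)$ on the
sampling period. For \eqref{ex}, whatever the feedback and whatever the
functions $\beta$ and $\gamma$, this bound must satisfy
\[
\delta(\eps,M,N)\le2\cdot10^6N^{-1-1/s}\qquad
\text{whenever }N\ge\max\{100,(10^4/M)^s\}.
\]
\end{remark}

\section{Sampling a Damped Nonholonomic Integrator}\label{nhi}

We now show that Theorem~\ref{upper} cannot be obtained by a finer analysis of
the feedback in \cite{MRS}. With its sign term amplified to match the error,
that feedback is
\begin{equation}\label{old}
\hat K_\lambda(x)=K_o(x)-\lambda V(x)\sgn\bigl(G(x)^T\zeta(x)\bigr),
\end{equation}
where the sign is taken componentwise. Consider the chained form of the
nonholonomic integrator, with linear damping added:
\begin{equation}\label{chain}
\dot x_1=-x_1+w_1,\qquad\dot x_2=-x_2+w_2,\qquad\dot x_3=-x_3+x_1w_2 .
\end{equation}
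Every $p>1$ is a sampling exponent for \eqref{chain} by Theorem~\ref{upper},
and so is $p=1$ by \S\ref{analytic}. The choices $V(x)=|x|^2$, $\zeta(x)=2x$,
and $K_o=0$ satisfy Lemma~\ref{clf}, and they give
\[
\hat K_\lambda(x)=-\lambda|x|^2\bigl(\sgn x_1,\ \sgn(x_2+x_1x_3)\bigr)^T .
\]
We claim that these feedbacks do not satisfy Definition~\ref{expdef} for any
$p<2$.

It suffices to treat $1<p<2$. Fix any $H,c>0$, let $e\equiv0$, and sample
uniformly with step $h=c\lambda^{-p}/2$. Since $\lambda h\to0$ as
$\lambda\to\infty$, the equation
\[
2\varrho=\lambda h\,(2\varrho^2+H^2)
\]
has, for large $\lambda$, a positive root $\varrho\sim\lambda hH^2/2$. At
$x_o=(\varrho,\varrho,H)$, the feedback equals $-(2\varrho/h)(1,1)^T$. Let
$\psi(t)=\min\{t,h-t\}$. For a constant $\theta$ to be chosen, apply on $[0,h]$
the error $\lambda u=(x_1,\ x_2+\theta\dot\psi)^T$. Then
\[
x_1(t)=\varrho(1-2t/h),\qquad x_2(t)=x_1(t)+\theta\psi(t).
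\]
Using $w_2=\dot x_2+x_2$ and integrating by parts, we find
\[
\mathrm e^hx_3(h)-H=\varrho^2(\mathrm e^h-1)
+\frac{2\varrho}h\int_0^h\mathrm e^tx_1\,dt
+\frac{2\varrho\theta}h\int_0^h\mathrm e^t\psi\,dt .
\]
The first two terms on the right are $O(\varrho^2h)$, since $x_1$ has mean
zero. The coefficient of $\theta$ is at least $\varrho h/2$. We can therefore
choose $\theta=O(1/\varrho)$ so that $x_3(h)=H$. Then
\[
x(h)=(-\varrho,-\varrho,H),\qquad
|u|=O\bigl(1/(\lambda\varrho)\bigr)=O(\lambda^{p-2}).
\]
The closed loop system is invariant under changing the signs of $x_1$, $x_2$,
and $u$ together. Repeating the error with alternating signs thus gives a
$2h$-periodic sampling solution through $x_o$. For large $\lambda$, it has
$u\in\cM_1$ and $|x_o|\le H+1$. Taking $H>\gamma(1)+1$ contradicts \eqref{iss}
with $M=H+1$ and $N=\eps=1$, which proves the claim.

\begin{remark}
In this example, $(x_1,x_2)$ chatters with an amplitude of order $\lambda h$.
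The error opens each oscillation into a thin loop, and the accumulated area
cancels the damping of $x_3$. The term $\Theta$ in \eqref{K} prevents this,
because it keeps all iterated integrals up to order $k$ bounded, including the
area.
\end{remark}

\section{Analytic and Single Input Systems}\label{analytic}

We finish with two classes of systems for which the rate of the scalar
integrator is attained.

\begin{definition}
A $C^\infty$ matrix $G$ is of \emph{finite type} if for each open ball
$U\subset\R^n$ there is a $k$ such that every iterated Lie bracket of
$g_1,\dots,g_m$ is, on $U$, a combination with $C^\infty$ coefficients of the
brackets of length at most $k$.
\end{definition}

It is classical that every real analytic $G$ is of finite type. Indeed, the ring
of analytic germs at a point is Noetherian. Hence, for some $l$, the finitely
many brackets of length $l+1$ are analytic combinations of shorter ones on a
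neighborhood of that point. By the Leibniz rule and induction, all longer
brackets are such combinations on the same neighborhood. Compactness of
$\overline U$ and a partition of unity complete the argument. Every smooth $G$
whose brackets span $\R^n$ at each point is also of finite type.

\begin{proposition}\label{one}
Let \eqref{sys} be GAC. If $m=1$, or if $G$ is of finite type, then $1$ is a
sampling exponent for \eqref{sys}.
\end{proposition}

\begin{proof}
By Proposition~\ref{main}, it suffices to construct lifts with defect $0$. Fix a
closed ball $D\subset\R^n$.

Suppose first that $m=1$. Take $k=1$, so that $\fn=\R$ and $X=1$, and let
$E_a=0$. Cut off $g_1$ outside $D$ so that it is bounded and globally
Lipschitz, and let $\phi^t$ be its flow. Set $\Psi_a(\xi,x)=\phi^{-a\xi}(x)$.
By Gronwall's inequality, for $\xi\in D'$ the map
$x\mapsto\Psi_a(\xi,x)-x$ is bounded by $Ca$ and is $Ca$-Lipschitz on $\R^n$.
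This gives (L1). In the setting of (L2), for almost every $t$,
\[
x(t+h)=x^*+h\,b(t)+o(h),\qquad\text{where }
x^*=\phi^{a(\xi(t+h)-\xi(t))}(x(t)).
\]
Since $\Psi_a(\xi(t+h),x^*)=y(t)$, we get
$|y(t+h)-y(t)-h\,b(t)|\le Ca|h\,b(t)|+o(h)$. This is (L2) with $\rho=0$.

Now suppose that $G$ is of finite type. Choose an open ball $U\supset D$, and
let $k$ be the corresponding length. Let $Y$ be the Lie algebra homomorphism
from $\fL$ to smooth vector fields with $Y(\omega_j)=g_j$, where
$[g,g']=(\partial_xg')g-(\partial_xg)g'$. Applying the finite type condition to
a basis of $\fL$, we obtain linear maps $\Pi(x):\fL\to\fn$ such that, for each
$\nu\in\fL$, the function $x\mapsto\Pi(x)\nu$ is smooth on $U$ and
\begin{equation}\label{Pi}
Y(\nu)(x)=Y(\Pi(x)\nu)(x).
\end{equation}

For $\xi\in D'$, let $\phi^t$ now be the flow of $-Y(\Delta_a\xi)$. This vector
field is $O(a)$ in $C^1(U)$. For small $a$, the points $\phi^t(x)$ with $x\in D$
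and $0\le t\le1$ thus lie in a fixed compact subset of $U$. Set
$\Psi_a(\xi,x)=\phi^1(x)$. Then
\begin{equation}\label{near}
\Psi_a(\xi,x)=x+O(a),\qquad\partial_x\Psi_a=\mathrm{Id}+O(a).
\end{equation}
Here and below, the estimates are uniform on $D'\times D$. Define linear maps
$Z(t):\fL\to\R^n$ by
\[
Z(t)\nu=\bigl(\partial_x\phi^t(x)\bigr)^{-1}\,Y(\nu)(\phi^t(x)),
\]
and let $\overline Z=\int_0^1Z(t)\,dt$. Differentiation in $t$ and variation of
parameters give, respectively,
\begin{equation}\label{Z}
\dot Z(t)=-Z(t)\ad(\Delta_a\xi),\qquad
\partial_\xi\Psi_a=-(\partial_x\Psi_a)\,\overline Z\Delta_a\quad\text{on }\fn .
\end{equation}

We next use the linear differential equation argument of Hermann \cite{H62}. By
\eqref{Pi}, $Z(t)=Z(t)\Pi(\phi^t(x))$. Hence the restriction of $Z$ to $\fn$
solves $\dot Z=Z\Gamma$, where
\[
\Gamma(t)=-\Pi(\phi^t(x))\ad(\Delta_a\xi)\big|_{\fn}
\]
is an endomorphism of $\fn$ of norm $O(a)$. Let $\dot T=T\Gamma$ with
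$T(0)=\mathrm{Id}$, and put $\overline T=\int_0^1T(t)\,dt$. Then
$\overline T=\mathrm{Id}+O(a)$ is invertible for small $a$, and
\begin{equation}\label{T}
Z(t)=Z(0)\,T(t)\,\Pi(\phi^t(x))\quad\text{on }\fL,\qquad
\overline Z=Z(0)\overline T\quad\text{on }\fn .
\end{equation}

Since $\Delta_a$ is an automorphism, Taylor's formula and \eqref{Z} give
\[
\overline Z\Delta_a=Z(0)\Delta_a\sum_{l=0}^{k-1}\frac{(-\ad\xi)^l}{(l+1)!}
+\int_0^1\frac{(1-t)^k}{k!}\,Z(t)\Delta_a(-\ad\xi)^k\,dt .
\]
Apply this to $X_j(\xi)$. By \eqref{Xdef}, the sum maps $X_j(\xi)$ to
$\omega_j+R_j(\xi)$, where $R_j$ has only terms of degree greater than $k$. The
same is true of $R_j'(\xi)=(-\ad\xi)^kX_j(\xi)$. Both are polynomials in $\xi$
with values in a fixed finite dimensional subspace of $\fL$. Using \eqref{T},
we obtain
\[
\overline Z\Delta_aX_j(\xi)=a\,g_j(x)+Z(0)\theta_j,
\]
where
\[
\theta_j=\Pi(x)\Delta_aR_j+\int_0^1\frac{(1-t)^k}{k!}\,
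T(t)\,\Pi(\phi^t(x))\Delta_aR_j'\,dt
\]
is an element of $\fn$ of size $O(a^{k+1})$. Let $E_a$ have the columns
$-\Delta_a^{-1}\overline T^{-1}\theta_j$. It is smooth in $(\xi,x)$, and it is
$O(a)$ because $\Delta_a^{-1}$ is $O(a^{-k})$ on $\fn$. With \eqref{near}, this
proves (L1). By construction,
\[
\overline Z\Delta_a\,[X(\xi)+E_a(\xi,x)]=a\,G(x).
\]
In the setting of (L2), it follows from \eqref{Z} that
\[
\dot y=(\partial_x\Psi_a)\bigl(\dot x-\overline Z\Delta_a\dot\xi\bigr)
=(\partial_x\Psi_a)\bigl(b+G(x)w-G(x)w\bigr)=(\partial_x\Psi_a)\,b .
\]
By \eqref{near}, this proves (L2) with $\rho=0$.
\end{proof}

Smoothness alone cannot replace the finite type condition.

\begin{corollary}
Every GAC system \eqref{sys} with real analytic $G$ has sampling exponent $1$.
There is a GAC system with two inputs and $f,G\in C^\infty$ whose sampling
exponents are exactly the numbers $p>1$.
\end{corollary}

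\begin{proof}
The first statement follows from Proposition~\ref{one}. For the second, use
\eqref{ex} with $A_j=\ell_j^{\,j}$ in \eqref{Phi}. The series then converges
with all its derivatives, so every $p>1$ is a sampling exponent by
Theorem~\ref{upper}. Given $c>0$, choose $j$ with $200\ell_j<c$. By $(*)$, for
every $\lambda\ge100/A_j$ and every feedback, the uniform partition with step
$200\ell_j/\lambda<c/\lambda$ admits an unbounded sampling solution of
\eqref{loop} with $|x_o|\le1$, $u\in\cM_1$, and $e\equiv0$. Hence no $p\le1$ is
a sampling exponent.
\end{proof}

\begin{remark}
Our lower bounds concern the shortest time for which a constant control value
is held. They do not bound the average update rate of a controller that may use
bursts of very short intervals, and they do not cover controllers that apply a
nonconstant waveform between samples. Our upper bounds are semiglobal, as in
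\cite{MRS}, since $c$ depends on $M$ and $N$. They also give no efficient method
for computing the minimizer in \eqref{W}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin,
\emph{Asymptotic controllability implies feedback stabilization}, IEEE Trans.
Automat. Control, 42 (1997), pp.~1394--1407.

\bibitem{D08} A.~M. Davie, \emph{Differential equations driven by rough paths:
An approach via discrete approximation}, Appl. Math. Res. Express (2008);
arXiv:0710.0772.

\bibitem{F81} M. Fliess, \emph{Fonctionnelles causales non lin\'eaires et
ind\'etermin\'ees non commutatives}, Bull. Soc. Math. France, 109 (1981),
pp.~3--40.

\bibitem{FV} P.~K. Friz and N.~B. Victoir, \emph{Multidimensional Stochastic
Processes as Rough Paths}, Cambridge University Press, Cambridge, 2010.

\bibitem{FMR} G. Fusco, M. Motta, and F. Rampazzo, \emph{HJ inequalities
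involving Lie brackets and feedback stabilizability with cost regulation},
arXiv:2302.09078, 2023.

\bibitem{H62} R. Hermann, \emph{The differential geometry of foliations, II},
J. Math. Mech., 11 (1962), pp.~303--315.

\bibitem{KJ} J. Kurzweil and J. Jarn\'{\i}k, \emph{Iterated Lie brackets in
limit processes in ordinary differential equations}, Results Math., 14 (1988),
pp.~125--137.

\bibitem{L93} A. Levant, \emph{Sliding order and sliding accuracy in sliding
mode control}, Internat. J. Control, 58 (1993), pp.~1247--1263.

\bibitem{MKS} M. Malisoff, M. Krichman, and E.~D. Sontag, \emph{Global
stabilization for systems evolving on manifolds}, J. Dyn. Control Syst., 12
(2006), pp.~161--184.

\bibitem{MRS} M. Malisoff, L. Rifford, and E.~D. Sontag, \emph{Global asymptotic
controllability implies input-to-state stabilization}, SIAM J. Control Optim.,
42 (2004), pp.~2221--2238; arXiv:math/0305067.

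\bibitem{NL} D. Ne\v si\'c and D.~S. Laila, \emph{A note on input-to-state
stabilization for nonlinear sampled-data systems}, IEEE Trans. Automat.
Control, 47 (2002), pp.~1153--1158.

\bibitem{NTC} D. Ne\v si\'c, A.~R. Teel, and D. Carnevale, \emph{Explicit
computation of the sampling period in emulation of controllers for nonlinear
sampled-data systems}, IEEE Trans. Automat. Control, 54 (2009), pp.~619--624.

\bibitem{R00} L. Rifford, \emph{Existence of Lipschitz and semiconcave
control-Lyapunov functions}, SIAM J. Control Optim., 39 (2000), pp.~1043--1064.

\bibitem{R02} L. Rifford, \emph{Semiconcave control-Lyapunov functions and
stabilizing feedbacks}, SIAM J. Control Optim., 41 (2002), pp.~659--681.

\bibitem{RS} L.~P. Rothschild and E.~M. Stein, \emph{Hypoelliptic differential
operators and nilpotent groups}, Acta Math., 137 (1976), pp.~247--320.

\bibitem{S89} E.~D. Sontag, \emph{Smooth stabilization implies coprime
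factorization}, IEEE Trans. Automat. Control, 34 (1989), pp.~435--443.

\bibitem{S99} E.~D. Sontag, \emph{Stability and stabilization: Discontinuities
and the effect of disturbances}, in Nonlinear Analysis, Differential Equations
and Control, Kluwer, Dordrecht, 1999, pp.~551--598; arXiv:math/9902026.

\bibitem{ZAFH} M. Zapf, B. Andritsch, L. Fridman, and M. Horn, \emph{Implicit
discretization of PID-like sliding-mode control with third-order output
accuracy}, arXiv:2611.17863, 2026.

\end{thebibliography}

\end{document}
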